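# Lifting Robust Linear Regression to Semi-parametric Models with Analytic Coefficients without Loss of Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-cost gas sensors can be calibrated with semi-parametric models $y\approx\langle w(z),x\rangle$, whose weights vary with auxiliary variables $z$ such as temperature. We show that outlier-resistant regression in such models reduces to outlier-resistant linear regression. We assume that $z$ is uncorrupted and uniform on a cube of fixed dimension $D$, and that $w$ is polynomial or analytic.

Our reduction, LIFT, accepts any deterministic linear solver that withstands a fraction $\alpha_0$ of adversarial outliers together with bounded worst-case noise. It then withstands every fixed fraction $\alpha<\alpha_0$. For weights of degree below $d$, it makes polynomially many solver calls, and its sample size grows as $d^{D+\eta}$ for any fixed $\eta>0$, against a lower bound of order $d^D$. For Gaussian linear covariates and corrupted labels, this gives breakdown point $1/2$ in time polynomial in both $d$ and the number of covariates.

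We also show that among Hölder-continuous radial kernels with monotone spectrum, the statistical breakdown point for exact recovery is either that of the linear model or zero. The RBF kernel is of the first kind and the Matérn kernels are of the second.

## 1 Introduction

Dense air-quality networks depend on inexpensive sensors that must be calibrated against reference instruments. The response of an electrochemical sensor is close to linear, but its slope and offset change with the weather. Chaurasia et al. [1] therefore use a varying-coefficient model [2], with weights drawn from a reproducing kernel Hilbert space (RKHS) over temperature. Field data contain outliers, so their RESPIRE method alternates between kernel regression and hard thresholding. Their guarantee is stated for the RBF kernel, targets spanned by $O(\log N/\log\log N)$ eigenvectors, and $O(\sqrt N)$ corruptions among $N$ points.

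Linear models, in contrast, have efficient estimators that survive a constant fraction of corruptions. This raises a basic question. Does letting the weights vary have to cost robustness, either statistically or computationally?

**Our Contributions.** We assume throughout that the auxiliary variables are uncorrupted and uniform on $[0,1]^D$, with $D$ fixed.

1. LIFT turns a deterministic, noise-stable linear solver that tolerates a fraction $\alpha_0$ of outliers into a solver for polynomial weights that tolerates any fixed $\alpha<\alpha_0$. The overhead in time is polynomial, and the overhead in samples is nearly optimal in the degree. Resistance to corrupted linear covariates is inherited too (Theorem 1).
2. The same fractions are tolerated over the whole unit ball of an analytic RKHS. At low noise, the cost of accuracy $\epsilon$ is polylogarithmic in $1/\epsilon$ (Theorem 2).
3. With $p$ Gaussian covariates and corrupted labels, every fixed $\alpha<1/2$ is tolerated in time polynomial in $p$ and the degree (Corollary 1).
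4. For Hölder-continuous radial kernels with monotone spectrum, one logarithmic integral decides whether the statistical breakdown point equals that of linear regression or is zero (Theorem 3).

**Key Takeaways.**

1. For analytic weights, improvements in noise-stable robust linear regression transfer automatically to the semi-parametric model.
2. The choice of kernel matters. The theory in [1] uses the RBF kernel and the experiments use a Matérn kernel. Only the former permits exact recovery from a constant fraction of outliers.
3. These are complexity results. The exponent of the running time is a large constant, and we make no claim of practical speed.

## 2 Related Work

Linear regression with a constant fraction of adversarial labels can be solved by $\ell_1$ minimization [3] or hard thresholding [4]. List-decoding methods go further under Gaussian designs [5, 6], and corrupted covariates are treated in [7]. One can apply such methods to the features $x\otimes(\text{monomials in }z)$, but their guarantees deteriorate with the degree. A polynomial of degree $d$ can place most of its energy on an interval of length $O(1/d^2)$, and the adversary can corrupt that whole interval.

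RESPIRE builds on the non-parametric method of Mukhoty et al. [8]. Statistical rates under contamination are studied in [9, 10, 11, 12]. In particular, Moradi et al. [11] show that a constant fraction of corruptions prevents consistency over a second-order Sobolev ball. Theorem 3 locates the boundary of that phenomenon using classical results of Beurling and Ingham [13, 14].

For scalar polynomial fitting, Kane et al. [15] and Arora et al. [16] tolerate any fraction below $1/2$ of *randomly located* outliers. Adversarial locations in one variable were handled with an NP oracle by Bouland et al. [17]. Mathur and Kerenidis [18] give a linear program that recovers an endpoint value using an error-locator polynomial. A locator in $z$ adds about $p$ unknowns per outlier in our model, so it does not directly give a tolerated fraction independent of $p$.

We borrow several ideas. Repeated local estimation on residuals comes from [15], and the split into inner and outer decoding recalls concatenated codes [19]. Lemma 2 is a version of a growth estimate of Donnelly and Fefferman [20]. The device of stacking all derivatives into one vector, used in its proof, also appears in [21]. Lemma 5 is in the spirit of Ramsey theory for trees [22]. The appendix adapts the influence-matrix technique of [23]. The new ingredient is a multiscale decoder that needs only low-precision answers from an unknown minority of locations.

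## 3 Problem Setting

**Data and Adversary.** The clean covariates $(x_i,z_i)\in\mathbb R^p\times[0,1]^D$, $i\le N$, are i.i.d. The clean labels satisfy
$$|y_i-\langle w(z_i),x_i\rangle|\le\sigma|x_i|,$$
where $|\cdot|$ is the Euclidean norm and the noise is otherwise arbitrary. A bias term corresponds to a coordinate of $x$ equal to $1$. In that case any noise bounded by $\sigma$ qualifies. The model of [1] has $p=3$ and $D=1$.

An adversary who sees everything replaces the labels of at most $\alpha N$ points. In the *strong* model it may also replace their vectors $x_i$.

**Linear Solvers.** A linear solver is a deterministic procedure that maps $m$ rows, labels $r_1,\dots,r_m$ and a tolerance $t>0$ to a vector in $\mathbb R^p$. Fix $\alpha_0$ and $\kappa\ge1$. The solver is *correct* for clean rows $x_1,\dots,x_m$ if it has the following property:

> Whenever $a\in\mathbb R^p$ satisfies $|r_i-\langle a,x_i\rangle|\le t|x_i|$ outside a set of at most $\alpha_0m$ indices, the output is within $\kappa t/2$ of $a$.

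In the strong model this must also hold when the rows in that set have been replaced.

**Notation.** $\mathcal P_k$ denotes the $\mathbb R^p$-valued polynomials in $z$ of total degree below $k$. We write $\|f\|_E=\sup_E|f|$, and $\|f\|_\infty$ when $E=[0,1]^D$. Cubes are dyadic, and a cube of depth $j$ has side $2^{-j}$. For a cube $I$ with centre $c_I$, let $\tilde I\subset\mathbb C^D$ be the closed polydisc about $c_I$ whose radius is the side of $I$. Then $I'\subset I$ implies $\tilde I'\subset\tilde I$. Put $\operatorname{osc}_J f=\|f-f(c_J)\|_J$.

When working inside a cube, we rescale it to have side $1$. A star, as in $\|\cdot\|^*$ or $\operatorname{osc}^*$, denotes twice the maximum over a suitable grid of $O(d^{2D})$ points. By the Markov and Bernstein inequalities, for degree below $d$ this lies between the true value and twice the true value. Running times count real arithmetic and standard linear algebra operations.

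**Problem Statement.** Given the corrupted data, $\sigma$, a bound on the norm of $w$ and access to a linear solver, estimate $w$ uniformly on $[0,1]^D$. This includes regions in which every label is corrupted.

## 4 LIFT: LInear solvers For semi-parameTric regression

LIFT rests on two observations. First, on a small cell the model is almost linear, and when $\alpha<\alpha_0$ a constant fraction of the cells are clean enough for the solver. Second, the solver's error on such a cell scales with the variation of the *residual* weights, so it shrinks as the fit improves.

The obstacle is that these cells are unknown and may be a small minority. Guessing enough of them would take time exponential in $d^D$. LIFT instead makes a bounded number of guesses at a time, over $O(\log d)$ scales.

**Parameters.** Given $0<\alpha<\alpha_0$ and $\eta\in(0,1)$, put
$$\beta=\tfrac14(1-\alpha/\alpha_0),\quad b=\beta/2,\quad \eta_0=\eta/(3D),\quad \gamma=\eta_0b^2/10,\quad \Gamma=4D\,5^D.$$
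Let $\Lambda\ge1$ be the constant of Lemma 2 and let $A_0=9\Gamma/\gamma$. Choose $A_1$ so that
$$4\sqrt{8k^D/\gamma}\,(4\Gamma/\gamma)^k+2\le(A_1/A_0)^k\quad\text{for all }k\ge1,\tag{1}$$
and put $A=12A_0A_1$.

For an integer $\varrho\ge2$, level $l$ uses the degree $d_l=\varrho^l$. For $l\ge1$ define
$$\mu_l=\sqrt{8d_l^D/\gamma},\qquad \nu_l=Ae^{1+8/\gamma}(8\mu_l)^{1/d_{l-1}},$$
and let $K_l=2^{s_l}$ be the least power of two with $K_l\ge2\Lambda\varrho\nu_l$. Then $K_l\le C_0\varrho\,d_l^{D/(2d_{l-1})}$, with $C_0$ independent of $\varrho$. Fix $\varrho$ with $\varrho^{\eta_0}\ge C_0$.

Rounding $d$ up changes only constants, so assume $d=\varrho^L$ with $L\ge1$. Since $\sum_{l\ge1}l\varrho^{1-l}\le4$,
$$K_l\le K_*:=\varrho^{2D+2},\qquad K_1\cdots K_L\le\varrho^{2D}d^{1+\eta_0}.\tag{2}$$
Choose an integer $T$ with
$$2k^{D/2}(e\Gamma)^ke^{-kT/\varrho}\le\tfrac12(2A_0)^{-k}\quad\text{for all }k\ge1.\tag{3}$$

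Finally, put $H=\lceil(1+\eta_0)\sum_{l\le L}s_l\rceil$ and $H_l=H-s_1-\dots-s_l$. The *cells* are the cubes of depth $H+\lceil\log_2(36\Lambda\kappa)\rceil$. By (2), their number is $M=O(\kappa^Dd^{D+\eta})$. Since $K_i\ge\varrho$, inside a cube of depth at most $H_l$ the cells have relative side
$$h\le1/(36\Lambda\kappa d_l).\tag{4}$$

**Queries.** For a cell $J$ and a polynomial $v$, let $\mathsf O(J,v,t)$ be the solver's output on the points with $z_i\in J$, using labels $y_i-\langle v(z_i),x_i\rangle$ and tolerance $2t$. Call $J$ *reliable* if, for all $v$ and all $a\in\mathbb R^p$,
$$t\ge\sigma\ \text{ and }\ \|w-v-a\|_J\le t\quad\Longrightarrow\quad|\mathsf O(J,v,t)-a|\le\kappa t.\tag{5}$$

**Training Algorithm.** In the procedures below, $v$ is the current estimate and $B$ bounds its error. The argument $\tau$ bounds the error that would remain after the best correction from $\mathcal P_{d_l}$.

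**(a) Prune$(I,\mathcal C,\tau)$** shortens a list $\mathcal C$ of candidates.

1. A cell $J\subset I$ *endorses* $u\in\mathcal C$ if, for every $u'\in\mathcal C$ and with $t=\tau/\kappa+\operatorname{osc}^*_J(u-u')$,
$$|\mathsf O(J,u,t)|\le\tau+\kappa t,\qquad|\mathsf O(J,u',t)-(u-u')(c_J)|\le\tau+\kappa t.$$
2. Keep the candidates endorsed by at least a fraction $b$ of the cells of $I$. Return a maximal subfamily in which any two are jointly endorsed by less than a fraction $b^2/2$.

**(b) Decode$_l(I,v,B,\tau)$** searches for a subcube on which decoding succeeds.

1. If $l=0$, return Prune$(I,\{v+\mathsf O(J,v,\tau/\kappa):J\subset I\},3\tau)$.
2. Otherwise, for each $0\le j\le(L-l)s_l$ and each cube $I'$ of depth at most $H_l$ lying $j$ generations below $I$, run Merge$_l(I',v,B,2(2^{1-j})^{d_l}\tau)$.
3. With $\mathcal C$ the union of the outputs, return Prune$(I,\mathcal C,(12A_1)^{d_l}\tau)$.

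**(c) Merge$_l(I,v,B,\tau)$** combines fits of lower degree.

Write $k=d_l$ and $k'=d_{l-1}$. Split $I$ into $K_l^D$ equal *children*. For a child $Q$, let $Q^+\subset\tilde I$ be $\tilde Q$ dilated by $\nu_l$ about its centre. Start with $\mathcal L=\{v\}$, and perform the following *round* while $B>A_1^k\tau$. Then return $\mathcal L$.

1. Branch over all $u\in\mathcal L$ and all sets $\mathcal S$ of children. Set $\lambda\equiv1/(4B^2)$ on $I$, and repeat the following $T$ times.
   - Let $\Phi$ be the vector formed by an $L^2(\lambda)$-orthonormal basis of the scalar polynomials of degree below $k$. For $Q\in\mathcal S$ put
   $$B_Q=\|\Phi\|^*_{Q^+}+\tau,\qquad\tau_Q=2\nu_l^{-k'}B_Q,\qquad\epsilon_Q=A^{k'}\tau_Q+\tau.$$
   - Branch over all choices of $g_Q\in\text{Decode}_{l-1}(Q,u,B_Q,\tau_Q)$, $Q\in\mathcal S$.
   - Replace $u$ by the minimizer over $u'\in v+\mathcal P_k$ of
   $$\int_I\lambda|u'-u|^2+\sum_{Q\in\mathcal S}\epsilon_Q^{-2}\int_Q|u'-g_Q|^2.\tag{6}$$
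   Replace $\lambda$ by $\frac12\big(\lambda+\sum_{Q\in\mathcal S}\epsilon_Q^{-2}\mathbf 1_Q\big)$.
2. Let $\mathcal C$ contain every $u$ formed at any stage of any branch. Set $B\leftarrow\max\{2^{-k}B,A_1^k\tau\}$, and then $\mathcal L\leftarrow$ Prune$(I,\mathcal C,A_0^{-k}B)$.

**(d) LIFT** takes a bound $R\ge\|w\|_\infty$ and an accuracy $\epsilon$.

1. Put $\tau_0=\max\{K_*^{4d}\kappa\sigma,\ \epsilon/(3\kappa(A_0A)^d)\}$ and run Decode$_L([0,1]^D,0,\Gamma^dR,\tau_0)$.
2. Return any member of the output whose residuals are at most $2A^d\tau_0|x_i|$ on all but $\alpha N$ observed points.

### 4.1 Breakdown Point Analysis

We make the following assumptions.

1. **Adversary Model**: either model of Section 3, with the matching notion of correctness.
2. **Auxiliary Covariates**: $z$ is uniform on $[0,1]^D$ and is not corrupted.
3. **Linear Solver**: for every cube $J$ and every $m\ge n$, the solver is correct with probability at least $1-\delta$ for $m$ independent draws of $x$ conditioned on $z\in J$.

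If $x$ is independent of $z$, the last assumption simply says that the solver handles the linear problem with $n$ samples.

**Theorem 1.** *Fix $D$, $0<\alpha<\alpha_0$ and $\eta\in(0,1)$. There is a constant $C$, depending only on these, with the following property. Under the assumptions above, if*
$$N\ge C\,(n+1/\delta)\,\kappa^Dd^{D+\eta},$$
*then with probability at least $1-C\delta$ over the clean covariates both statements below hold.*

*(a) For every $w\in\mathcal P_d$ with $\|w\|_\infty\le R$, every adversary and every $\epsilon>0$, LIFT returns $\hat w$ with*
$$\|\hat w-w\|_\infty\le\epsilon+C^d\kappa^2\sigma.$$
*It makes at most $\kappa^D(2d)^C\log(2+R/\epsilon)$ solver calls. Its remaining work is polynomial in this bound, $N$ and $p$.*

*(b) If $k\le d$, $t>0$ and $q\in\mathcal P_k$ satisfies $|\langle q(z_i),x_i\rangle|\le t|x_i|$ at all but $2\alpha N$ clean points, then $\|q\|_\infty\le C^k\kappa t$.*

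*Proof.* We use Lemmas 1–7, proved below. Let $\bar n=N/M$, and let $n_J$ be the number of points in the cell $J$. Call $J$ *regular* if $n_J\ge\max\{n,(1-\beta)\bar n+1/\alpha_0\}$ and the solver is correct for its clean rows. By Chebyshev's inequality and Assumption 3, each cell is irregular with probability at most $2\delta$. So with probability at least $1-\delta/\beta$, at most a fraction $2\beta$ of the cells are irregular. We work on this event.

(b) The fraction of cells containing more than $2\alpha_0(1-\beta)\bar n$ exceptional points is at most
$$\frac{\alpha}{\alpha_0(1-\beta)}=\frac{1-4\beta}{1-\beta}\le1-3\beta.$$
Hence at least a fraction $\beta$ of the cells are regular and contain at most $2\alpha_0n_J-2$ exceptional points.

In such a cell, split the exceptional points into two sets of size at most $\alpha_0n_J$. Put $a=q(c_J)$. Give the first set the labels $\langle a,x_i\rangle$ and all other points the label $0$. With tolerance $t+\operatorname{osc}_Jq$, both $0$ and $a$ satisfy the hypothesis in the definition of correctness. The solver's output is close to both, so
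$$|q(c_J)|\le\kappa t+\kappa\operatorname{osc}_Jq.$$
Lemma 3 now gives $\|q\|_\infty\le A_0^k\kappa t$.

(a) The same count shows that at least a fraction $\beta$ of the cells are regular and contain at most $\alpha_0n_J$ corrupted points. These cells are reliable. By Lemma 5, the unit cube is $L$-sound.

The arguments of the first call are valid by Lemma 1. By Lemma 7, no tolerance argument falls below $\kappa\sigma$. Lemma 6 therefore provides a candidate within $A^d\tau_0$ of $w$, and this candidate passes the final test.

If $\hat w$ is any candidate that passes, then $q=\hat w-w$ satisfies the hypothesis of (b) with $t=3A^d\tau_0$. Thus
$$\|\hat w-w\|_\infty\le3\kappa(A_0A)^d\tau_0\le\epsilon+C^d\kappa^2\sigma.$$
The cost is bounded in Lemma 7. ∎

**Optimality.** The space $\mathcal P_d$ has dimension $\Omega(pd^D)$, so the exponent of $d$ in the sample size cannot be less than $D$, even without outliers.

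Exponential amplification of noise is also unavoidable. Take $s\in(1-2\alpha,1)$ with $s>0$, and a unit vector $a$. For large $N$, with high probability fewer than $2\alpha N-1$ points have first auxiliary coordinate $z^{(1)}>s$. The weights $0$ and $\sigma(z^{(1)}/s)^{d-1}a$ can then produce the same data, although they differ by $\sigma s^{1-d}$.

**Lemma 1.** *Let $\Phi$ be a real vector-valued polynomial of degree below $k$, and let $I$ be a cube.*

1. *If $E\subset I$ has relative measure $s>0$, then $\|\Phi\|_{\tilde I}\le(\Gamma/s)^k\|\Phi\|_E$.*
2. *$\|\Phi\|_{\tilde I}\le(e\Gamma)^k\exp\int_I\log|\Phi|$.*
3. *Let $f$ be holomorphic and bounded by $B$ on a polydisc of radius $r_0$. On the concentric polydisc of radius $r$, its homogeneous Taylor term of degree $i$ is bounded by $B(r/r_0)^i$. If $r\le r_0/2$, the terms of degree below $k$ approximate $f$ there to within $2B(r/r_0)^k$.*

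*Proof.* Pairing with unit vectors reduces parts 1 and 3 to the scalar case. The Brudnyi–Ganzburg inequality [24] gives $\|\Phi\|_I\le(4D/s)^k\|\Phi\|_E$. Bernstein's growth inequality, applied in each variable, gives $\|\Phi\|_{\tilde I}\le5^{Dk}\|\Phi\|_I$. This proves part 1.

It follows that the $s$-quantile of $|\Phi|$ on $I$ is at least $(s/\Gamma)^k\|\Phi\|_{\tilde I}$. Integrating its logarithm over $s\in(0,1)$ proves part 2. Part 3 is Cauchy's estimate on complex lines through the centre. ∎

**Lemma 2.** *There is $\Lambda=\Lambda(D,\gamma)\ge1$ with the following property. Let $\Phi$ be a real vector-valued polynomial of degree below $k$, with any number of components. Outside a subset of $[0,1]^D$ of measure $\gamma/4$, every point $z$ is* tame, *meaning that*
$$|\Phi(\zeta)-\Phi(z)|\le\big(e^{\Lambda k|\zeta-z|_\infty}-1\big)|\Phi(z)|\quad\text{for all }\zeta\in\mathbb C^D.$$

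*Proof.* For a real univariate polynomial $P$ of degree below $k$, the set $\{|P'|>\xi|P|\}\subset\mathbb R$ has measure at most $ck/\xi$, with $c$ absolute [25, §5.6].

This extends to a vector-valued $P$ with $2c$ in place of $c$. Indeed, let $G$ be a standard Gaussian vector. At a point where $|P'|>\xi|P|$, the two variables $\langle G,P'\pm\xi P\rangle$ are positively correlated. So $|\langle G,P'\rangle|>\xi|\langle G,P\rangle|$ with probability at least $1/2$. Now average the scalar bound over $G$.

Put $\xi=8cDk/\gamma$ and $\chi=\sqrt{2D}\,\xi$. Stack the derivatives of $\Phi$ into the polynomial $V=(\chi^{-|\mathbf m|}\partial^{\mathbf m}\Phi)_{\mathbf m}$, where $|\mathbf m|$ is the order of the multi-index. Apply the vector bound along each axis. Outside a set of measure $\gamma/4$,
$$\chi^2(|V|^2-|\Phi|^2)\le\sum_{i=1}^D|\partial_iV|^2\le D\xi^2|V|^2=\tfrac12\chi^2|V|^2.$$
At such points $|V|^2\le2|\Phi|^2$, so $|\partial^{\mathbf m}\Phi|\le\chi^{|\mathbf m|}|\Phi|$ for every $\mathbf m$. Taylor's formula gives the claim for any $\Lambda\ge D\chi/k$. ∎

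**Lemma 3.** *Let $I$ have depth at most $H_l$, let $k\le d_l$, and let $q\in\mathcal P_k$. Suppose that*
$$|q(c_J)|\le4\tau+4\kappa\operatorname{osc}_Jq$$
*for at least a fraction $b^2/2$ of the cells of $I$. Then $\|q\|_{\tilde I}\le8(\Gamma/\gamma)^k\tau\le(A_0^k-1)\tau$.*

*Proof.* Let $z$ be a tame point of $q$ in one of these cells $J$. By (4), $\|q-q(z)\|_J\le|q(z)|/(18\kappa)$. The hypothesis therefore gives
$$\Big(1-\frac1{18\kappa}\Big)|q(z)|\le4\tau+\frac8{18}|q(z)|,$$
so $|q(z)|\le8\tau$. Such points have relative measure at least $b^2/2-\gamma/4\ge\gamma$. Apply Lemma 1(1). ∎

Call a cube *heavy* if at least a fraction $b$ of its cells are reliable.

**Lemma 4.** *Prune always returns at most $2/b$ candidates. Suppose that $I$ is heavy and has depth at most $H_l$, that $\mathcal C\subset v+\mathcal P_{d_l}$, and that $\tau\ge\kappa\sigma$. If some $u\in\mathcal C$ has $\|w-u\|_{\tilde I}\le\tau$, then some returned $u'$ has $\|w-u'\|_{\tilde I}\le A_0^{d_l}\tau$.*

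*Proof.* Suppose that $m=\lceil2/b\rceil$ candidates were returned. The union of their endorsing cells would have relative measure greater than $mb-\binom m2b^2/2\ge1$, which is impossible.

By Lemma 1(3) and (4), $\operatorname{osc}_J(w-u)\le2h\tau\le\tau/\kappa$ on every cell. Put $a=(w-u)(c_J)$, so that $|a|\le\tau$. Apply (5) to the pair $(u,a)$ and to the pair $(u',a+(u-u')(c_J))$. This shows that every reliable cell endorses $u$.

By maximality, some returned $u'$ is endorsed jointly with $u$ by at least a fraction $b^2/2$ of the cells. On each such cell, $\mathsf O(J,u',t)$ is within $\tau+\kappa t$ of both $0$ and $(u-u')(c_J)$. This holds whether or not the cell is reliable. Hence
$$|(u-u')(c_J)|\le4\tau+4\kappa\operatorname{osc}_J(u-u'),$$
and Lemma 3 completes the proof. ∎

We next describe the cubes on which the recursion succeeds.

- A cube is *$0$-sound* if it is heavy and has depth at most $H$.
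- For $l\ge1$, a cube is *$l$-rich* if it is heavy and at least a fraction $\gamma$ of its $K_l^D$ children are $(l-1)$-sound.
- A cube is *$l$-sound* if it is heavy and contains an $l$-rich cube, possibly itself, at most $(L-l)s_l$ generations below it.

By induction, $l$-rich and $l$-sound cubes have depth at most $H_l$.

**Lemma 5.** *If at least a fraction $\beta$ of all cells are reliable, then $[0,1]^D$ is $L$-sound.*

*Proof.* The maximal non-heavy cubes are disjoint, so the reliable cells inside them have total measure at most $b$. Thus a uniformly random point $z$ lies only in heavy cubes, down to depth $H$, with probability at least $\beta-b=b$.

Suppose that the unit cube is not $L$-sound. We descend through the cubes containing $z$ in phases $l=L,\dots,1$. Phase $l$ starts at a cube that is not $l$-sound. Each of its moves descends $s_l$ generations, and the phase ends when a move reaches a cube that is not $(l-1)$-sound. We abort on reaching a non-heavy cube or a depth above $H$. We also abort if phase $l$ has made $L-l+1$ moves without ending.

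Every move of phase $l$ starts at a heavy cube within $(L-l)s_l$ generations of a heavy cube that is not $l$-sound. The cube from which it starts is therefore not $l$-rich. Given the past, the move ends the phase with probability at least $1-\gamma$.

Consequently, some phase runs out of moves with probability at most $\sum_l\gamma^{L-l+1}\le2\gamma$. Also, the expected number of moves after the first in any phase is at most $2\gamma$. By Markov's inequality, the depth exceeds $(1+\eta_0)\sum_ls_l$ with probability at most $2\gamma/\eta_0$.

Since $2\gamma+2\gamma/\eta_0<b$, some $z$ completes all phases without aborting. It ends at a heavy cube of depth at most $H$ that is not $0$-sound, a contradiction. ∎

Call $(I,v,B,\tau)$ *valid at level $l$* if $\|w-v\|_{\tilde I}\le B$ and some $w^\circ\in v+\mathcal P_{d_l}$ has $\|w-w^\circ\|_{\tilde I}\le\tau$.

**Lemma 6.** *Suppose that the tolerance argument $\tau$ of every call is at least $\kappa\sigma$. For valid arguments at level $l$:*

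1. *If $l\ge1$ and $I$ is $l$-rich, Merge$_l$ returns some $u$ with $\|w-u\|_{\tilde I}\le A_1^{d_l}\tau$.*
2. *If $I$ is $l$-sound, Decode$_l$ returns some $u$ with $\|w-u\|_{\tilde I}\le A^{d_l}\tau$.*

*Proof.* We use induction on $l$. All candidates formed at level $l$ lie in $v+\mathcal P_{d_l}$.

At level $0$ the function $w^\circ-v$ is constant, so $\operatorname{osc}_J(w-v)\le2h\tau\le\tau/\kappa$. A reliable cell answers to within $\tau$ of $(w-v)(c_J)$, and its candidate is within $3\tau$ of $w$ on $\tilde I$. Lemma 4 gives error at most $3A_0\tau\le A\tau$.

Now let $l\ge1$, $k=d_l$ and $k'=d_{l-1}$.

*Part 1.* We show that each round preserves the existence of $u\in\mathcal L$ with $\|w-u\|_{\tilde I}\le B$. Follow the branch that starts from this $u$ and takes $\mathcal S$ to be the set of $(l-1)$-sound children. We maintain the invariant
$$\int_I\lambda|w^\circ-u|^2\le1,\tag{7}$$
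which holds initially because $\tau\le B$.

By (7) and Cauchy–Schwarz, $|w^\circ-u|\le|\Phi|$ on $\mathbb C^D$. Hence $\|w-u\|_{Q^+}\le B_Q$, and Lemma 1(3) shows that each recursive call is valid. By induction we may follow choices $g_Q$ with $\|w^\circ-g_Q\|_Q\le\epsilon_Q$. The objective (6) is then at most $2$ at $w^\circ$. Pythagoras' theorem for this least-squares problem gives (7) for the updated $u$ and $\lambda$.

It remains to show that $\Phi$ becomes small. Let $\Phi_{\rm new}$ be the vector after one update. We use three facts.

- For real $z$, $|\Phi(z)|$ is the maximum of $|P(z)|$ over scalar $P$ of degree below $k$ with $\int\lambda P^2\le1$. The new weight is at least $\lambda/2$, so $|\Phi_{\rm new}|\le\sqrt2\,|\Phi|$ on $I$.
- Orthonormality gives $\sum_Q\epsilon_Q^{-2}\int_Q|\Phi_{\rm new}|^2\le2k^D$. So $|\Phi_{\rm new}|\le\mu_l\epsilon_Q$ on each $Q\in\mathcal S$, outside a set of total measure $\gamma/4$.
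- If $z\in Q$ is tame for $\Phi$, then $\|\Phi\|_{Q^+}\le e^{2\Lambda k\nu_l/K_l}|\Phi(z)|\le e^{k'}|\Phi(z)|$. Therefore $\epsilon_Q\le4(eA/\nu_l)^{k'}|\Phi(z)|+2\tau$.

The children in $\mathcal S$ have total measure at least $\gamma$. By the last two facts and the choice of $\nu_l$, on a set of measure at least $\gamma/2$ we have
$$|\Phi_{\rm new}|\le\max\{e^{-8k'/\gamma}|\Phi|,\ 4\mu_l\tau\}.\tag{8}$$

There are two cases. Suppose first that, at some update, $|\Phi_{\rm new}|\le4\mu_l\tau$ on a set of measure at least $\gamma/4$. By Lemma 1(1) and (1), the candidate formed at that update is within $(A_1/A_0)^k\tau$ of $w$ on $\tilde I$.

Otherwise, at every update the first term of (8) is the valid bound on a set of measure at least $\gamma/4$. The potential $\int_I\log|\Phi|$ then falls each time by at least $2k'-\log\sqrt2\ge k'$. By Jensen's inequality it starts at no more than $\log(2Bk^{D/2})$. After $T$ updates, Lemma 1(2) and (3) give $\|\Phi\|_{\tilde I}\le\frac12(2A_0)^{-k}B$.

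In both cases $\mathcal C$ contains a candidate whose distance from $w$ on $\tilde I$ is at most
$$A_0^{-k}\max\{2^{-k}B,\ A_1^k\tau\}.$$
Lemma 4 completes the round, and part 1 follows.

*Part 2.* Let $I'$ be the $l$-rich cube provided by soundness. Say it lies $j$ generations below $I$, and put $\tau'=2(2^{1-j})^k\tau$. The polydisc of radius $1/2$ about $c_{I'}$ lies in $\tilde I$. So the call to Merge on $I'$ is valid, by Lemma 1(3) if $j\ge2$, and because $\tau'\ge\tau$ if $j\le1$. It returns some $u$ with $\|w-u\|_{\tilde I'}\le A_1^k\tau'$.

Expand $w^\circ-u=(w-u)-(w-w^\circ)\in\mathcal P_k$ about $c_{I'}$. The set $\tilde I$ lies within radius $3/2$ of this point. On $\tilde I$, the homogeneous term of degree $i<k$ is therefore at most
$$(3\cdot2^{j-1})^iA_1^k\tau'+3^i\tau\le3(3A_1)^k\tau.$$
Note that $j$ has cancelled. Summing over $i$ gives $\|w-u\|_{\tilde I}\le4k(3A_1)^k\tau\le(12A_1)^k\tau$. Lemma 4 finishes the proof. ∎

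**Lemma 7.** *In any run of LIFT, every tolerance argument $\tau$ is at least $K_*^{-4d}\tau_0$, and the cost is as stated in Theorem 1.*

*Proof.* Passing from Decode$_l$ to Merge$_l$ divides $\tau$ by at most $K_*^{(L-l)d_l}$. Passing on to Decode$_{l-1}$ divides it by at most $K_*^{d_l}$, since $B_Q\ge\tau$. Calls to Prune do not decrease it. The first claim follows from $\sum_l(L-l+1)d_l\le4d$.

The quantities $K_*$, $T$ and $2/b$ are constants. Each round thus makes $O(1)$ calls to Decode and forms $O(1)$ candidates.

Every call to Decode$_l$ other than the first has $B/\tau\le K_*^{d_l}$. A Merge that it starts $j$ generations lower therefore runs $O(j+1)$ rounds. So it spawns $O(2^{(D+1)j})$ calls to Decode$_{l-1}$ through that value of $j$. The first call incurs an extra factor $O(\log(2+R/\epsilon))$.

Along a chain of calls the values of $j$ sum to at most $H$, and there are at most $2^{H+L}$ such sequences of each length. The total number of calls and rounds is therefore $2^{O(H+L)}\log(2+R/\epsilon)$, where $H,L=O(\log d)$.

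Above level $0$, each Prune has $2^{O(H)}$ candidates and queries at most $M$ cells for each pair. At level $0$ the candidates differ by constants, so $t$ does not depend on the pair. Here we economize on solver calls. The answers at this level are needed only for references $v+a'$ with $a'$ constant, and we define them to be $\mathsf O(J,v,t)-a'$. This preserves (5) and needs only $O(M)$ solver calls per Decode$_0$. All other steps are grid evaluations and linear algebra of polynomial size. ∎

## 5 Consequences for Kernel Models

Let $\mathcal H$ be an RKHS on $[0,1]^D$, and write $\|w\|_{\mathcal H}^2=\sum_j\|w_j\|_{\mathcal H}^2$. We assume that the kernel can be evaluated at unit cost.

**Analytic Kernels.** Call the kernel *analytic* if all $f\in\mathcal H$ extend holomorphically to a fixed complex neighbourhood of the cube, with $|f|=O(\|f\|_{\mathcal H})$ there. This holds for every stationary kernel whose spectral measure has an exponential moment.

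**Theorem 2.** *Fix an analytic kernel and adopt the assumptions of Theorem 1. Let $\epsilon\in(0,1)$ and $\ell=\log(10\kappa/\epsilon)$. There is a constant $C$, now also depending on the kernel, with the following property. Suppose that*
$$N\ge C(n+1/\delta)\kappa^D\ell^{D+\eta}\qquad\text{and}\qquad\sigma\le e^{-C\ell}.$$
*Then, with probability at least $1-C\delta$, every $w$ with $\|w\|_{\mathcal H}\le1$ is recovered to uniform error $\epsilon$ against every adversary. The algorithm uses $\kappa^D\ell^C$ solver calls and polynomial further work.*

*For the RBF kernel no bound on $\sigma$ is needed, and the error is at most $\epsilon+\kappa^2\sigma\,e^{C\ell/\log\ell}$.*

*Proof.* For the RBF kernel, $|w(\zeta)|\le e^{O(|\operatorname{Im}\zeta|^2)}$. Lemma 1(3) with $r_0=\sqrt d$ approximates $w$ from $\mathcal P_d$ to within $e^{O(d)}d^{-d/2}$. Absorb this error into the noise, and apply Theorem 1 with $d$ a large multiple of $\ell/\log\ell$.

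For a general analytic kernel, let $C_1\ge1$ be the constant of Theorem 1. Split the domain into equal cubes of constant size, called blocks. By Lemma 1(3), the size can be chosen so that every $f$ with $\|f\|_{\mathcal H}\le3$ is within $(e^2C_1)^{-k}$ of $\mathcal P_k$ on each block, for all $k\ge1$. The two-constants theorem, applied one variable at a time, gives $\theta\in(0,1)$ such that
$$\|f\|_\infty\le C\|f\|_E^\theta\quad\text{for every such }f\text{ and every block }E.\tag{9}$$

Let $d=O(\ell)$ be chosen below. With probability $1-O(\delta)$, Theorem 1 applies on all blocks. Run LIFT on each, with noise level $2(e^2C_1)^{-d}$ and accuracy $e^{-2d}$. Some block has at most a fraction $\alpha$ of its points corrupted. On that block the output is within $\epsilon_1=4\kappa^2e^{-2d}$ of $w$.

Extend each output to the whole domain by kernel ridge regression. That is, minimize the mean squared misfit on the block's grid of $O(d^{2D})$ points, plus $\epsilon_1^2\|\cdot\|_{\mathcal H}^2$. For the block just identified, comparison with $w$ shows that the minimum is at most $2\epsilon_1^2$. The extension thus has norm at most $\sqrt2$ and is within $O(d^D\epsilon_1)$ of $w$ on the grid. Approximating the difference from $\mathcal P_d$ gives the same bound on the block. By (9), its uniform error is at most $t_0=C(\kappa^2e^{-d})^\theta$.

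Return any extension of norm at most $2$ whose residuals are at most $2t_0|x_i|$ on all but $\alpha N$ points. One exists because $\sigma\le t_0$. Its difference $f$ from $w$ satisfies $|\langle f(z_i),x_i\rangle|\le3t_0|x_i|$ on all but a fraction $2\alpha$ of the points of some block $E$. For $k\le d$, apply Theorem 1(b) to the approximant of $f$ in $\mathcal P_k$. This gives
$$\|f\|_E\le3\kappa C_1^kt_0+2\kappa e^{-2k}.$$
Take $k$ to be a large multiple of $\ell$, take $d$ to be a large multiple of $k$, and apply (9). ∎

Unlike [1], Theorem 2 does not restrict the target to leading eigenvectors. It does require a design on which the linear problem is solvable.

**Many Linear Covariates.** The number of cells depends on $p$ only through $\kappa$, which gives the following.

**Corollary 1.** *Fix $D$ and $\alpha<1/2$. Let $x=(1,g)$ with $g\sim\mathcal N(0,I_{p-1})$ independent of the uniform $z$, and let only labels be corrupted. With $\operatorname{poly}(p,d)$ samples and probability at least $0.99$, every $w\in\mathcal P_d$ with $\|w\|_\infty\le1$ is recovered to error $\epsilon+C^dp\,\sigma$ in time $\operatorname{poly}(p,d,\log(2+1/\epsilon))$.*

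*Proof.* We may assume $\sigma,\epsilon\le1$, since otherwise the estimate $0$ suffices. Apply Theorem 1 with $\alpha_0\in(\alpha,1/2)$ and the solver of Lemma 8 in the appendix.

That solver's running time involves $\log(2+\max_i|r_i|/t)$, which we must bound. Clip each label to magnitude $2|x_i|$, which leaves clean labels unchanged. All tolerances are at least $\epsilon e^{-O(d)}/\kappa^2$. The minimizer of (6) is controlled by its data on the child of largest weight, and hence everywhere by Lemma 1. So each of the polynomially many steps multiplies the largest norm in use by at most $\exp(\operatorname{poly}(p,d))$, and the logarithm stays polynomial. ∎

**Which Kernels Can Be Lifted.** Consider kernels of the form
$$\mathcal K(z,z')=\int_{\mathbb R^D} e^{\mathrm i\langle\omega,z-z'\rangle}\psi(|\omega|)\,d\omega.$$
We assume that $\mathcal K\ne0$, that $\psi\ge0$ is non-increasing, and that $\int(1+|\omega|)^s\psi(|\omega|)\,d\omega<\infty$ for some $s>0$. The last condition amounts to Hölder continuity of $\mathcal K$.

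Fix $p$, let $x$ be independent of the uniform $z$, and let only labels be corrupted. Call $\alpha$ *tolerable* if, for every $\epsilon>0$, there are $\sigma>0$ and an estimator, not necessarily efficient, with the following property. With probability tending to one as $N\to\infty$, its uniform error is at most $\epsilon$ for all $\|w\|_{\mathcal H}\le1$ and all adversaries. Let $\alpha^*$ be the supremum of the tolerable fractions, taken to be $0$ if no positive fraction is tolerable. Put $\pi=\sup_{a\ne0}\Pr[\langle a,x\rangle=0]$.

**Theorem 3.** *In this setting, the linear model has $\alpha^*=(1-\pi)/2$. The semi-parametric model has*
$$\alpha^*=\begin{cases}(1-\pi)/2&\text{if }\displaystyle\int_1^\infty\frac{\log(1/\psi(t))}{t^2}\,dt=\infty,\\[2mm]0&\text{otherwise.}\end{cases}$$

*Proof.* Suppose first that the integral converges. We follow Ingham's construction [14]. Put $m_k=\lceil\log(1/\psi(2^{k+1}))\rceil$. By monotonicity, $\sum_km_k2^{-k}<\infty$.

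For each $k\ge k_0$, take $m_k$ copies of the uniform law on $[-e\sqrt D\,2^{-k},e\sqrt D\,2^{-k}]^D$. Let $f$ be the convolution of all these laws. Its support is arbitrarily small when $k_0$ is large. For $k\ge k_0$ and $2^k\le|\omega|\le2^{k+1}$, we have $|\hat f(\omega)|\le e^{-m_k}\le\psi(|\omega|)$. Hence $\int|\hat f|^2/\psi<\infty$, so $f$ is a nonzero member of the RKHS.

After translation and scaling, its support lies in the cube and has measure below any given $\alpha>0$. The adversary can then make $w=fa$, for a unit vector $a$, look like $w=0$. Thus $\alpha^*=0$.

Now suppose that the integral diverges. We use Beurling's theorem [13, Ch. VII.B]: if a finite complex measure $\nu$ on $\mathbb R$ satisfies
$$\int_1^\infty t^{-2}\log\frac1{|\nu|([t,\infty))}\,dt=\infty$$
and $\hat\nu$ vanishes on a set of positive measure, then $\nu=0$.

By Hölder's inequality and the moment condition, $\int\psi^{1-\xi}<\infty$ for some $\xi>0$. Therefore $\int_{|\omega|\ge t}\psi=O(\psi(t)^\xi)$. Each $f\in\mathcal H$ is the Fourier transform of $g\psi$ for some $g\in L^2(\psi)$. By Cauchy–Schwarz, its restriction to an axis-parallel line is the transform of a measure with tails $O(\psi(t)^{\xi/2})$. So $f$ vanishes on that line either identically or only on a null set. Applying Fubini's theorem in each coordinate in turn, the zero set of a nonzero $f$ is null.

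Let $\alpha<(1-\pi)/2$. Return any $\hat w$ in the unit ball that fits all but $\alpha N$ points to within $\sigma|x_i|$. The set
$$\mathcal F=\{f:\ \|f\|_{\mathcal H}\le2,\ \|f\|_\infty\ge\epsilon\}$$
of vector-valued functions is compact in the uniform norm. Each $f\in\mathcal F$ has $\Pr[\langle f(z),x\rangle=0]\le\pi$. So there is $t_f>0$ with
$$\Pr\big[|\langle f(z),x\rangle|\le2t_f|x|\big]<1-2\alpha.$$
Cover $\mathcal F$ by finitely many balls with centres $f$ and radii $t_f$, and take $2\sigma$ below all these radii. By the law of large numbers, with probability tending to one no member of $\mathcal F$ satisfies $|\langle f(z_i),x_i\rangle|\le2\sigma|x_i|$ on $(1-2\alpha)N$ points. Hence $\hat w-w\notin\mathcal F$.

If $\alpha>(1-\pi)/2$, choose a unit vector $a$ with $\Pr[\langle a,x\rangle\ne0]<2\alpha$, and a nonzero scalar $f$ in the unit ball. The models $0$ and $fa$ can produce the same data, each corrupting half of the points on which they differ.

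The last two paragraphs apply equally to constant weights, which proves the claim for the linear model. ∎

Matérn spectra decay polynomially, so these kernels have $\alpha^*=0$. This means that their error has a positive floor at every positive corruption rate. It does not mean that the error is unbounded.

## 6 Conclusion

With a fixed number of clean, uniform auxiliary variables, polynomial or analytic weights cost nothing in breakdown point. Any deterministic linear solver that is stable under bounded noise can be lifted with polynomial overhead, and the sample size is nearly optimal in the degree. For Matérn kernels no such statement can hold.

Several questions remain open. The exponent of LIFT's running time grows as $\alpha\to\alpha_0$ and as $\eta\to0$, and a small absolute exponent would be needed in the field. The efficient reduction does not cover the non-analytic kernels that Theorem 3 admits. It would also be useful to allow corrupted auxiliary variables, and to remove the factor $\kappa^D$ from the sample size.

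## References

1. D. Chaurasia et al. Provably outlier-resistant semi-parametric regression for transferable calibration of low-cost air-quality sensors. arXiv:2511.19810, 2025.
2. T. Hastie and R. Tibshirani. Varying-coefficient models. *J. Royal Statistical Society B*, 1993.
3. C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. *STOC*, 2007.
4. K. Bhatia, P. Jain and P. Kar. Robust regression via hard thresholding. *NIPS*, 2015.
5. S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.
6. P. Raghavendra and M. Yau. List decodable learning via sum of squares. *SODA*, 2020.
7. A. Klivans, P. Kothari and R. Meka. Efficient algorithms for outlier-robust regression. *COLT*, 2018.
8. B. Mukhoty, S. Dutta and P. Kar. Robust non-parametric regression via incoherent subspace projections. *Machine Learning*, 2021.
9. S. Du, Y. Wang, S. Balakrishnan, P. Ravikumar and A. Singh. Robust nonparametric regression under Huber's ε-contamination model. arXiv:1805.10406.
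10. P. Zhao and Z. Wan. Robust nonparametric regression under poisoning attack. arXiv:2305.16771.
11. P. Moradi, H. Akbarinodehi and M. A. Maddah-Ali. Adversarial robustness of nonparametric regression. *NeurIPS*, 2025.
12. Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
13. P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.
14. A. E. Ingham. A note on Fourier transforms. *J. London Mathematical Society*, 1934.
15. D. Kane, S. Karmalkar and E. Price. Robust polynomial regression up to the information theoretic limit. *FOCS*, 2017.
16. V. Arora, A. Bhattacharyya, M. Boban, V. Guruswami and E. Kelman. Outlier robust multivariate polynomial regression. arXiv:2403.09465.
17. A. Bouland, B. Fefferman, Z. Landau and Y. Liu. Noise and the frontier of quantum supremacy. arXiv:2102.01738.
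18. N. Mathur and I. Kerenidis. Logarithmic-depth fermion sampling: anticoncentration and average-case hardness. arXiv:2609.40100.
19. G. D. Forney. *Concatenated Codes*. MIT Press, 1966.
20. H. Donnelly and C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. *Inventiones Mathematicae*, 1988.
21. Near-optimal independence for fooling Gaussian PTFs. arXiv:2612.47788.
22. H. Furstenberg and B. Weiss. Markov processes and Ramsey theory for trees. *Combinatorics, Probability and Computing*, 2003.
23. I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. arXiv:2102.05629.
24. Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya*, 1973.
25. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

## Appendix: A Linear Solver for Gaussian Covariates

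Polynomial-time Gaussian linear regression up to breakdown point $1/2$ is known through list decoding [5, 6]. We need a guarantee under worst-case noise, so we include a direct proof based on [23].

**Lemma 8.** *Fix $\alpha_0<1/2$, and let $x=(1,g)$ with $g$ standard Gaussian. For corrupted labels, there is a solver with $\kappa=O(\sqrt p)$ and $n=(2p)^{O(1)}/\delta$ that runs in time $\operatorname{poly}(m,p)\log(2+\max_i|r_i|/t)$. The constants depend on $\alpha_0$.*

*Proof.* Put $\xi=(1-2\alpha_0)/4$, and let $k$ be a large constant. There is $c=c(\xi)>0$ such that, with probability $1-\delta$, the rows have two properties.

(i) $\frac1m\sum_i|P(g_i)|^2\le2\,\mathbb E|P(g)|^2$ for all polynomials $P$ of degree at most $k$.

(ii) For every unit vector $u$, fewer than $\xi m$ rows have $|\langle u,x_i\rangle|\le4c$.

The first follows from Chebyshev's inequality for the Gram matrix of the Hermite basis. The second follows from Gaussian anti-concentration and the VC inequality.

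By (i), the noise is at most $t'=t\sqrt{2p/\xi}$ on all but $(\alpha_0+\xi)m<m/2$ rows. By (ii), $|a|\le(\max_i|r_i|+t')/(4c)$. It suffices to halve a known bound on the error for as long as that bound exceeds a large multiple of $t'$. After subtracting the current estimate and rescaling, we may assume that $|a|\le1$ and that $t'$ is at most a sufficiently small constant.

Call $\hat a$ *acceptable* if its residuals are at most $c$ on all but $(\alpha_0+2\xi)m$ rows. By (ii), every acceptable $\hat a$ is within $1/2$ of $a$. By (i), every $\hat a$ within $\epsilon_0=c\sqrt{\xi/8}$ of $a$ is acceptable. Write $a=(a_0,a')$. It is enough to find a subspace $U$ of bounded dimension within $\epsilon_0/2$ of $a'$, since we can then search a net of the unit ball of $\mathbb R\times U$.

Let $\omega_0=6/\epsilon_0$. For $\omega\in\{\omega_0,2\omega_0,\dots,9\omega_0\}$, let $G_\omega$ be the polynomial of degree at most $k$ satisfying
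$$\mathbb E[G_\omega P]=\frac1m\sum_ie^{\mathrm i\omega r_i}P(g_i)\quad\text{for all }P\text{ of degree at most }k.$$
By (i), $\mathbb E|G_\omega|^2\le2$. The matrix $\sum_\omega\operatorname{Re}\mathbb E[\nabla G_\omega\nabla G_\omega^*]$ therefore has trace at most $18k$. Let $U$ be spanned by its eigenvectors with eigenvalue at least $10^{-4}$.

Let $su$ be the component of $a'$ orthogonal to $U$, with $|u|=1$ and $s\ge0$. By the Gaussian Poincaré inequality, $G_\omega$ is within $0.01$ in $L^2$ of its average along the direction $u$. Hence
$$\big|\mathbb E[G_\omega e^{-\mathrm i\omega\langle a,x\rangle}]\big|\le0.01+\sqrt2\,e^{-\omega_0^2s^2/2}.$$

The Taylor polynomial of degree $k-1$ of this exponential has error at most $|\omega\langle a,x\rangle|^k/k!$. For large $k$, this error has Gaussian $L^2$ norm at most $0.001$, and (i) controls its empirical norm. Writing $e_i=r_i-\langle a,x_i\rangle$, we obtain
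$$\Big|\frac1m\sum_ie^{\mathrm i\omega e_i}\Big|\le0.02+\sqrt2\,e^{-\omega_0^2s^2/2}.$$

More than half of the $e_i$ have magnitude at most $t'$. Expanding the square below therefore gives
$$0.49\le\frac1m\sum_i\Big|\frac1{10}\sum_{j=0}^9e^{\mathrm ij\omega_0e_i}\Big|^2\le0.12+\sqrt2\,e^{-\omega_0^2s^2/2}.$$
Thus $\omega_0s\le3$, that is, $s\le\epsilon_0/2$. ∎
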